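# A SHORT PROOF OF THE SHREVE–BERTSEKAS THEOREM ON FINITE HORIZON STOCHASTIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shreve and Bertsekas studied finite horizon control problems whose costs are defined by outer integration. Under selection assumptions on the admissible controls and either of two one-sided finiteness conditions, they proved that dynamic programming yields the optimal cost and that this cost can be approached at all initial states simultaneously. We give a short, self-contained proof of their theorem in full generality. Fatou's lemma replaces their convergence theory for outer integrals, and one clause of their hypotheses proves unnecessary. We then recover their results for general Borel space models. When universally measurable policies are admitted and no policy cost takes the value $+\infty$, we also show that the approach to the optimal cost can be made monotone.

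## 1. Introduction

A controller observes the state of the system

$$x_{k+1}=f(x_k,u_k,w_k)$$

and applies controls $u_k=\mu_k(x_k)$ so as to minimize the expected value of $\sum_{k=0}^{N-1}g(x_k,u_k,w_k)$. The law of the disturbance $w_k$ depends on $(x_k,u_k)$. Dynamic programming associates with this problem the recursion

$$V_0=0,\qquad V_{k+1}(x)=\inf_u E\{g(x,u,w)+V_k[f(x,u,w)]\mid x,u\}. \tag{1}$$

One wants to know that $V_N$ is the optimal cost, and that policies can be chosen to approach it at all initial states at once.

The first obstacle is measurability. The Borel measurable policies of Blackwell [2] and Strauch [7] are in general nearly optimal only almost everywhere. Blackwell, Freedman and Orkin [3] obtained results valid everywhere, for nonpositive costs, by admitting analytically measurable policies. Shreve and Bertsekas [6] interpreted (1) through outer integration and isolated the selection properties needed of the policies. Their main theorem [6, Prop. 1] applies in particular to universally measurable policies.

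The second obstacle, which accounts for most of their proof, is that $V_k$ may equal $-\infty$. They construct a sequence of policies with summable errors and pass to the limit under the outer integral. To do so they develop a monotone convergence theorem for outer integrals and derive from it a special dominated convergence theorem [6, Thm. A.1, Cor. A.1.1]. The monograph [1, Chaps. 2, 3] contains an abstract version of that induction. Among later treatments, Light [5] gives a short argument under similar selection assumptions, but for discounted problems with bounded rewards. Yu [9] constructs everywhere $\varepsilon$-optimal policies in Borel models by way of strategic measures, but these policies may depend on the initial state or the history. Neither result contains [6, Prop. 1].

Our purpose is to prove that theorem without the convergence theory. We keep from [6] the induction on the horizon, the estimate in Lemma 1(a) below, and the pointwise comparison of control functions. We also keep the use of a fixed control at states from which $\{V_k=-\infty\}$ can be reached. The savings come from three changes.

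- At those states we prove only that the costs diverge to $-\infty$, which follows from the ordinary Fatou lemma. At all other states no limit is taken under an integral.
- The induction hypothesis compares each policy with *all* its predecessors. Errors then do not accumulate along the sequence, so no summability is needed.
- One recursion constructs the policies: keep the current control unless a new one is strictly better. A control of value $-\infty$ is never displaced, so a separate patching step in [6], and the hypothesis that permits it, can be dropped.

Section 2 describes the model, and § 3 contains the whole proof. In § 4 we derive the Borel space results of [6] from standard facts about analytic sets and give a monotone refinement.

## 2. Problem formulation

We use the model of [6]. Numerical functions take values in $[-\infty,+\infty]$, with the convention $\infty-\infty=-\infty+\infty=+\infty$. Inequalities and limits of functions are pointwise. We write $h^+=\max\{h,0\}$ and $h^-=\max\{-h,0\}$.

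On a probability space with measure $p$, let $p^*$ denote outer measure. The *outer integral* of $h\ge0$ is

$$\int^* h\,dp=\inf\Big\{\int\varphi\,dp:\ \varphi\ge h,\ \varphi\text{ measurable}\Big\}.$$

For arbitrary $h$ it is $\int^*h^+dp-\int^*h^-dp$.

The data are the following:

- nonempty sets $S$ (*states*) and $C$ (*controls*);
- a measurable space $(W,\mathcal F)$ (*disturbances*), with a probability measure $p(dw\mid x,u)$ for each $(x,u)\in S\times C$;
- arbitrary functions $f:S\times C\times W\to S$ and $g:S\times C\times W\to[-\infty,+\infty]$;
- a nonempty set $M$ of *control functions* $\mu:S\to C$, and a horizon $N$.

Let $\Gamma\subset S\times C$ be the union of the graphs of the members of $M$. For $J:S\to[-\infty,+\infty]$ put

$$H(x,u,J)=\int^*\{g(x,u,w)+J[f(x,u,w)]\}\,p(dw\mid x,u),$$

$$T_\mu(J)(x)=H(x,\mu(x),J),\qquad T(J)=\inf_{\mu\in M}T_\mu(J),$$

$$A(J)=\big\{(x,u)\in\Gamma:\ p^*(\{w:J[f(x,u,w)]=-\infty\}\mid x,u)>0\big\}.$$

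A $k$-stage *policy* is an element $\pi=(\mu_0,\dots,\mu_{k-1})$ of $\Pi_k=M^k$. With $J_0\equiv0$, its cost, the optimal cost, and the functions in (1) are

$$J_{k,\pi}=(T_{\mu_0}\cdots T_{\mu_{k-1}})(J_0),\qquad J_k^*=\inf_{\pi\in\Pi_k}J_{k,\pi},\qquad V_k=T^k(J_0).$$

For $k=0$ the only policy is the empty one, and all three functions vanish.

A policy $\pi\in\Pi_N$ is *$\varepsilon$-optimal* if its cost is at most $J_N^*+\varepsilon$ where $J_N^*>-\infty$, and at most $-1/\varepsilon$ elsewhere. Given positive numbers $\varepsilon_n\downarrow0$, a sequence $\{\pi_n\}\subset\Pi_N$ exhibits *$\{\varepsilon_n\}$ dominated convergence to optimality* if $J_{N,\pi_n}\to J_N^*$ and

$$J_{N,\pi_n}(x)\le\begin{cases}J_N^*(x)+\varepsilon_n&\text{if }J_N^*(x)>-\infty,\\ J_{N,\pi_{n-1}}(x)+\varepsilon_n&\text{if }J_N^*(x)=-\infty\text{ and }n\ge2.\end{cases}$$

## 3. Main result

The assumptions are lettered as in [6]. Assumption C is needed only in § 4.

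*Assumption A:* A class $F$ of functions on $S$ is given, with $J_0\in F$ and $T(F)\subset F$.

*Assumption B:* For each $J\in F$ and $\varepsilon>0$, some $\mu\in M$ satisfies

$$T_\mu(J)(x)\le\begin{cases}T(J)(x)+\varepsilon&\text{if }T(J)(x)>-\infty,\\-1/\varepsilon&\text{if }T(J)(x)=-\infty.\end{cases} \tag{2}$$

We call such a $\mu$ an *$\varepsilon$-selector for $J$*.

*Assumption C:* If $J\in F$ and the infimum defining $T(J)(x)$ is attained at each $x$, then $T_\mu(J)=T(J)$ for some $\mu\in M$.

*Assumption D:* For each $J\in F$:

(i) Some $\mu_J\in M$ satisfies $(x,\mu_J(x))\in A(J)$ for all $x\in\operatorname{proj}_SA(J)$.

(ii) For $\mu,\mu'\in M$, the function equal to $\mu$ on $\{T_\mu(J)\le T_{\mu'}(J)\}$ and to $\mu'$ elsewhere belongs to $M$.

In [6], Assumption D also requires that $M$ be closed under replacing a control function by $\mu_J$ on $\operatorname{proj}_SA(J)$. We omit that clause.

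The next lemma is all that we need about outer integration.

**LEMMA 1.** *Let $(x,u)\in\Gamma$ and $0\le c<\infty$, and let $V,G,G_1,G_2,\dots$ be functions on $S$.*

(a) *Suppose that $G\le V+c$ everywhere, or that $G\le V+c$ on $\{V>-\infty\}$ and $(x,u)\notin A(V)$. Then $H(x,u,G)\le H(x,u,V)+2c$.*

(b) *Suppose that $(x,u)\in A(V)$, $G_n\to V$, $G_n\le G_1+c$ for all $n$, and $H(x,u,G_1)<+\infty$. Then $H(x,u,G_n)\to-\infty$.*

*Proof.* Write $p=p(\cdot\mid x,u)$ and $h_J(w)=g(x,u,w)+J[f(x,u,w)]$.

(a) In either case $h_G\le h_V+c$ outside a measurable null set $Z$. Hence $h_G^+\le h_V^++c$ and $h_V^-\le h_G^-+c$ outside $Z$. Adding $c$ to a measurable majorant and redefining it as $+\infty$ on $Z$ gives

$$\int^*h_G^+\,dp\le\int^*h_V^+\,dp+c,\qquad\int^*h_V^-\,dp\le\int^*h_G^-\,dp+c.$$

If $\int^*h_V^+dp=+\infty$, then $H(x,u,V)=+\infty$. Otherwise the claim follows by subtraction.

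(b) Put $h_n=h_{G_n}$. Since $H(x,u,G_1)<+\infty$, the function $h_1^++c$ has an integrable majorant $\psi$. This majorizes every $h_n^+$, so it suffices to show that $\int^*h_n^-dp\to+\infty$.

Where $\psi$ is finite, $g(x,u,w)<+\infty$. Thus $h_n\to-\infty$ on

$$E=\{w:V[f(x,u,w)]=-\infty,\ \psi(w)<+\infty\},$$

and $p^*(E)>0$ because $(x,u)\in A(V)$ and $\psi$ is finite almost everywhere. Choose measurable $\varphi_n\ge h_n^-$ with $\int\varphi_n\,dp\le\int^*h_n^-dp+1$. The measurable set $\{\liminf\varphi_n=+\infty\}$ contains $E$, so it has positive measure. By Fatou's lemma, $\int\varphi_n\,dp\to+\infty$. Q.E.D.

Passing to measurable majorants in this way is a standard device; see [8, § 1.2]. We can now prove the theorem of Shreve and Bertsekas.

**PROPOSITION 1.** *Suppose that Assumptions A and B are satisfied.*

(a) *If $J_k^*>-\infty$ everywhere for $1\le k\le N$, then $J_N^*=T^N(J_0)$, and $\varepsilon$-optimal policies exist for all $\varepsilon>0$.*

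(b) *If Assumption D is satisfied and $J_{k,\pi}<+\infty$ everywhere for $1\le k\le N$ and $\pi\in\Pi_k$, then $J_N^*=T^N(J_0)$. Moreover, given positive numbers $\varepsilon_n\downarrow0$, some sequence of policies exhibits $\{\varepsilon_n\}$ dominated convergence to optimality.*

*Proof.* Lemma 1(a) with $c=0$ shows that each $T_\mu$ is monotone. Since $T\le T_\mu$, it follows that

$$V_k\le J_k^*\le J_{k,\pi}\qquad\text{for all }k\text{ and }\pi\in\Pi_k. \tag{3}$$

We prove both parts by induction from the trivial case $N=0$. In the induction step write $V=V_{N-1}$, so that $V\in F$ and $T(V)=V_N$.

(a) By induction $V=J_{N-1}^*>-\infty$, and for each $\delta>0$ there is a $\pi\in\Pi_{N-1}$ with $J_{N-1,\pi}\le V+\delta$. Let $\mu$ be a $\delta$-selector for $V$. By (3) and Lemma 1(a),

$$V_N\le J_N^*\le J_{N,(\mu,\pi)}\le T_\mu(V)+2\delta.$$

Letting $\delta\downarrow0$ and using (2), we get $J_N^*=V_N$. Hence $V_N>-\infty$, and the same inequalities show that $(\mu,\pi)$ is $3\delta$-optimal.

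(b) We prove that for all positive $\varepsilon_n\downarrow0$ there are policies $\pi_n\in\Pi_N$ with

$$J_{N,\pi_n}\to V_N, \tag{4}$$

$$J_{N,\pi_n}\le V_N+\varepsilon_n\quad\text{on }\{V_N>-\infty\}, \tag{5}$$

$$J_{N,\pi_n}\le J_{N,\pi_m}+\varepsilon_n\quad\text{for all }m\le n. \tag{6}$$

In view of (3), these imply (b).

Let $\sigma_n\in\Pi_{N-1}$ satisfy (4)–(6) for the horizon $N-1$ and the tolerances $\delta_n=\varepsilon_n/3$. Write $G_n=J_{N-1,\sigma_n}$, so that $G_n\ge V$ by (3). Let $\mu_n$ be a $\delta_n$-selector for $V$, and define

$$\nu_0=\mu_V,\qquad\nu_n(x)=\begin{cases}\nu_{n-1}(x)&\text{if }T_{\nu_{n-1}}(V)(x)\le T_{\mu_n}(V)(x),\\ \mu_n(x)&\text{otherwise.}\end{cases} \tag{7}$$

Each $\nu_n$ is in $M$ by Assumption D. The functions $a_n=T_{\nu_n}(V)$ satisfy $V_N\le a_n=\min\{a_{n-1},T_{\mu_n}(V)\}$ for $n\ge1$. Hence, by (2),

$$a_n\downarrow V_N,\qquad a_n\le V_N+\delta_n\ \text{ on }\{V_N>-\infty\}. \tag{8}$$

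We take $\pi_n=(\nu_n,\sigma_n)$, whose cost is $T_{\nu_n}(G_n)$, and verify (4)–(6) at each state $x$.

If $x\notin\operatorname{proj}_SA(V)$, then $(x,\nu_n(x))\notin A(V)$, and Lemma 1(a) gives

$$a_n(x)\le J_{N,\pi_n}(x)\le a_n(x)+2\delta_n.$$

Together with (8), this yields (4) and (5). It also yields (6), since $a_n(x)\le a_m(x)\le J_{N,\pi_m}(x)$ for $m\le n$.

If $x\in\operatorname{proj}_SA(V)$, put $u=\mu_V(x)$, so that $(x,u)\in A(V)$. We have $G_n\to V$, $G_n\le G_1+\delta_1$, and $H(x,u,G_1)=J_{N,(\mu_V,\sigma_1)}(x)<+\infty$. By monotonicity and Lemma 1(b),

$$V_N(x)\le a_0(x)\le H(x,u,G_n)\to-\infty.$$

Thus $a_0(x)=-\infty$, and (7) never changes the control at $x$. Consequently $J_{N,\pi_n}(x)=H(x,u,G_n)$, which gives (4). Condition (5) is vacuous at $x$, and (6) follows by applying Lemma 1(a) to $G_n\le G_m+\delta_n$. Q.E.D.

## 4. General Borel space models

A *Borel space* is a space homeomorphic to a Borel subset of a complete separable metric space. A subset of a Borel space is *analytic* if it is the image of a Borel subset of some Borel space under a Borel map. *Analytic measurability* refers to the $\sigma$-algebra generated by the analytic sets. *Universal measurability* refers to the intersection of the completions of the Borel $\sigma$-algebra under all probability measures. A function $h$ is *lower semianalytic* if $\{h<r\}$ is analytic for every real $r$.

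We use the following standard facts [1, Chap. 7], which are also taken as known in [6]. Here $X$ and $Y$ are Borel spaces.

**(F1)** Analytic sets are universally measurable. Their class contains the Borel sets and is closed under countable unions, countable intersections, and Borel images and preimages. Sums of two lower semianalytic functions are lower semianalytic.

**(F2)** Compositions of universally measurable maps are universally measurable [1, Prop. 7.44].

**(F3)** Let $q(dy\mid x)$ be a Borel stochastic kernel. If $h$ is lower semianalytic (respectively, universally measurable) on $X\times Y$, then so is $x\mapsto\int h(x,y)\,q(dy\mid x)$ on $X$ [1, Props. 7.48, 7.46].

**(F4)** (Jankov–von Neumann.) Every analytic set $D\subset X\times Y$ has an analytically measurable *selection*, that is, a map $\operatorname{proj}_XD\to Y$ whose graph lies in $D$ [1, Prop. 7.49].

Now let $S$, $C$ and $W$ be Borel spaces, with $\mathcal F$ the Borel $\sigma$-algebra. Let the kernel $p$ and the function $f$ be Borel, and let $g$ be lower semianalytic. Fix an analytic set $\Gamma\subset S\times C$ with $\operatorname{proj}_S\Gamma=S$. Following [6], we distinguish two models.

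*BAP:* $M$ is the set of analytically measurable selections of $\Gamma$.

*BUP:* $M$ is the set of universally measurable selections of $\Gamma$.

By (F4), $M$ is nonempty. A selection may be altered at one point, so $\Gamma$ is the union of the graphs of members of $M$, as in § 2. For universally measurable integrands, the outer integral is the ordinary integral with respect to the completed measure.

The next statement is [6, Prop. 5]. The arguments for B and C follow [3] and [4], as adapted in [6].

**PROPOSITION 2.** *Let $F$ be the class of lower semianalytic functions on $S$. Then BAP satisfies Assumptions A and B, and BUP satisfies Assumptions A–D.*

*Proof.* Fix $J\in F$. By (F1) and (F3), $h(x,u)=H(x,u,J)$ is lower semianalytic. Assumption A follows from the identity $\{T(J)<r\}=\operatorname{proj}_S(\Gamma\cap\{h<r\})$.

For B, let $b(x)$ be the right side of (2), which is analytically measurable. List the rationals and $+\infty$ as $r_1,r_2,\dots$. By (F4), choose a selection $\varphi_i$ of $D_i=\Gamma\cap\{h\le r_i\}$. For each $x$ there is an $i$ with $x\in\operatorname{proj}_SD_i$ and $r_i\le b(x)$. Put $\mu(x)=\varphi_i(x)$ for the least such $i$. Then $\mu$ is analytically measurable and satisfies (2).

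For C, consider the set of $((x,t),u)$ with $(x,u)\in\Gamma$, $t\in[-\infty,+\infty]$ and $h(x,u)\le t$. It is analytic, since the last condition says that $h(x,u)<r$ or $t\ge r$ for every rational $r$. Let $\rho(x,t)$ be a selection given by (F4). If the infimum is attained everywhere, then $\mu(x)=\rho(x,T(J)(x))$ is defined on all of $S$ and attains it. By (F2), $\mu$ is universally measurable.

For D, apply (F3) to minus the indicator of the analytic set $\{J\circ f=-\infty\}$. The set $A(J)$ is the part of $\Gamma$ where the resulting integral is negative, so it is analytic. Extend a selection of $A(J)$ given by (F4) to $S$ by any member of $M$; this gives $\mu_J$. Each $T_\mu(J)=h(\cdot,\mu(\cdot))$ is universally measurable by (F2). In BUP, $M$ is closed under patching on universally measurable sets. This gives (ii), and also the clause of [6] that we omitted. Q.E.D.

We obtain Corollaries 5.1 and 5.2 of [6].

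**COROLLARY 2.1.** (a) *In BAP or BUP, if $J_k^*>-\infty$ everywhere for $1\le k\le N$, then the conclusions of Proposition 1(a) hold.*

(b) *In BUP, if $J_{k,\pi}<+\infty$ everywhere for $1\le k\le N$ and $\pi\in\Pi_k$, then the conclusions of Proposition 1(b) hold. If also $J_N^*>-\infty$ everywhere, then $\varepsilon$-optimal policies exist for all $\varepsilon>0$.*

(c) *In BUP, suppose the infimum defining $T(V_{k-1})(x)$ is attained for all $x$ and $1\le k\le N$. Then there is a policy $(\mu_0,\dots,\mu_{N-1})$ each of whose tails $(\mu_{N-k},\dots,\mu_{N-1})$ has cost $J_k^*=T^k(J_0)$.*

*Proof.* Parts (a) and (b) follow from Propositions 1 and 2. For (c), use Assumption C to choose $\mu_{N-k}$ with $T_{\mu_{N-k}}(V_{k-1})=V_k$. The tail of length $k$ then has cost $V_k$, and (3) shows that it is optimal. Q.E.D.

In BUP, controls can be compared using actual policy costs, whereas Assumption D permits comparisons only through members of $F$. The familiar device of taking the best of finitely many candidates then gives a direct proof of a stronger form of Corollary 2.1(b). This proof uses neither $\mu_J$ nor Lemma 1(b).

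**PROPOSITION 3.** *In BUP, suppose that $J_{k,\pi}<+\infty$ everywhere for $1\le k\le N$ and $\pi\in\Pi_k$. Given positive numbers $\varepsilon_n\downarrow0$, there are policies $\pi_n$ such that*

$$J_{N,\pi_n}\downarrow J_N^*=T^N(J_0),\qquad J_{N,\pi_n}\le J_N^*+\varepsilon_n\ \text{ on }\{J_N^*>-\infty\}.$$

*Proof.* We again use induction from $N=0$. Let $\sigma_n$ be such policies for the horizon $N-1$ and the tolerances $\delta_n=\varepsilon_n/3$. Their costs satisfy $G_n\downarrow V=V_{N-1}$. Let $\mu_m$ be a $\delta_m$-selector for $V$. Put $\nu_n(x)=\mu_m(x)$, where $m$ is the least index in $\{1,\dots,n\}$ that minimizes $T_{\mu_m}(G_n)(x)$. Policy costs are universally measurable by (F2) and (F3), so $\nu_n\in M$.

Since $G_1<+\infty$ and $T_{\mu_m}(G_1)<+\infty$, the ordinary monotone convergence theorem gives $T_{\mu_m}(G_n)\downarrow T_{\mu_m}(V)$ for each $m$. Hence the policies $\pi_n=(\nu_n,\sigma_n)$ satisfy

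$$J_{N,\pi_n}=\min_{m\le n}T_{\mu_m}(G_n)\ \downarrow\ \inf_mT_{\mu_m}(V)=V_N,$$

and $V_N=J_N^*$ by (3).

If $V_N(x)>-\infty$, then $T_{\mu_n}(V)(x)$ is finite, as it lies between $V_N(x)$ and $T_{\mu_n}(G_1)(x)$. Its integrand is therefore finite almost everywhere, so $(x,\mu_n(x))\notin A(V)$. By Lemma 1(a) and (2),

$$J_{N,\pi_n}(x)\le T_{\mu_n}(G_n)(x)\le T_{\mu_n}(V)(x)+2\delta_n\le V_N(x)+\varepsilon_n.$$

Q.E.D.
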